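# Faster verification of probabilistic detectability under sensor and actuator attacks, with a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker can keep the observed behavior of a cyber-physical system legal and still change its probability. Fahim, Oliveira and Meira-Góes measure this effect by $\lambda$-sensor-attack detectability. Their test takes $O(|X_R|^4|X_G|^4)$ real operations, where $X_G$ and $X_R$ are the state sets of the plant and the supervisor. We keep their setting of fully observed probabilistic automata and deterministic attack strategies, and add actuator attacks, the case they left open. We show that the best confidence level is determined by a shortest path in a verifier of size $O(M)$, where $M=|\Sigma||X_R||X_G|^2$ and $\Sigma$ is the event set. A recent shortest path algorithm then computes it, with high probability, in $M^{1+o(1)}$ real operations. When the probabilities at each state have a common denominator of at most $B$ bits, we compute it exactly and deterministically in $\tilde O(M^{3/2}B)$ bit operations, and in $\tilde O(M)$ when $B$ is bounded. Under the Strong Exponential Time Hypothesis the last exponent is optimal, even for seven events and one compromised sensor.

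**Keywords:** Discrete Event Systems; Supervisory Control; Intrusion Detection; Computational Complexity

## 1 Introduction

The controller of a cyber-physical system learns about the physical process through sensors and acts on it through actuators. An attacker with access to either channel may steer the process into an unsafe state. A designer therefore needs to know whether such attacks can be recognized before the damage occurs.

We study this question for discrete event systems (DES) under supervisory control (Ramadge and Wonham, 1987). Logical intrusion detectors report observations that the attack-free system cannot produce (Carvalho et al., 2018; Lima et al., 2019; Lin et al., 2024). Stealthy attacks avoid such observations (Su, 2018), but may change the likelihood of legal ones. Meira-Góes et al. (2020) and Fahim and Meira-Góes (2024) quantified this change for one given attack strategy.

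The closest work is that of Fahim et al. (2025). Their $\lambda$-sensor-attack ($\lambda$-sa) detectability covers all sensor attack strategies at once. They test it by running the Bellman–Ford algorithm on a weighted version of the verifier of Yoo and Lafortune (2002). For a fixed event set, their bound is $O(|X_R|^4|X_G|^4)$, with exact operations on logarithms counted at unit cost. They leave actuator attacks for future work. This raises the following question:

*How much computation does probabilistic detectability require, and does the answer change when actuators are attacked too?*

Write $M=|\Sigma||X_R||X_G|^2$. For fully observed plants and deterministic attack strategies, we contribute the following.

1. **A necessary and sufficient test for joint sensor and actuator attacks** (Theorem 1). It uses a verifier of size $O(M)$. It also covers some sensor attacks that the earlier verifier omits (Remark 1).
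2. **Faster and exact algorithms** (Theorem 2). With the algorithm of Hair et al. (2026), the test takes $M^{1+o(1)}$ real operations and is correct with high probability. For probabilities with a $B$-bit common denominator at each state, we give an exact deterministic algorithm with $\tilde O(MB\min\{k^3,\sqrt M\})$ bit operations. Here $k\le 2^B$ counts the distinct integers in the verifier's probabilities.
3. **A lower bound** (Theorem 3). Under the Strong Exponential Time Hypothesis (SETH), no algorithm runs in time $O((|X_R||X_G|^2)^{1-\varepsilon})$ for any $\varepsilon>0$. This matches our exponent when $|\Sigma|$ and $B$ are bounded.

Exactness matters because one cycle whose likelihood ratio is slightly below one destroys detectability, while cycles of ratio exactly one are common. Karczmarz et al. (2024) studied this precision problem for shortest paths with *sums* of rationals, using the gaps between short rationals. Our paths carry *products*. We handle them by combining scaling (Gabow, 1985), the elimination of arcs of large reduced cost (Tardos, 1985), a dimension argument in the spirit of Frank and Tardos (1987), and ball growing (Awerbuch, 1985). The lower bound adapts a known reduction for automata intersection (de Oliveira Oliveira and Wehar, 2020). Balun et al. (2023) proved SETH lower bounds for another DES property, opacity.

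Section 2 gives an example. Sections 3 and 4 model the system and the attacker, and Section 5 states the problems. Section 6 solves them, and Section 7 concludes.

## 2 Motivating Example

We borrow the collision avoidance system of Fahim et al. (2025). An autonomous vehicle follows another vehicle at a distance in $\{0,1,2,3\}$, initially $2$. At distances $1$ and $2$, the events $a$, $b$ and $c$ decrease, increase and preserve the distance, with probabilities $0.1$, $0.1$ and $0.8$. The process stops at distance $3$, and at distance $0$, which is a collision.

**Controlled system.** The supervisor tracks the reported distance and enables $a$ only when it equals $2$.

**Sensor attack.** An attacker who can insert and delete readings of $b$ may report a false $b$ at distance $1$. Whatever strategy it uses, the run that first makes a collision possible is at least nine times as likely as the nominal run that it imitates. The confidence level is $0.9$.

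**Joint attack.** Suppose that the attacker can also enable $a$. It can then hide a true $b$ and keep $a$ enabled while the supervisor believes it disabled. Each further $c$ has probability $0.8$ instead of the nominal $8/9$, so waiting erases the evidence. The confidence level falls to $0$. Section 6.3 derives both values.

## 3 Modeling of Controlled Systems

### 3.1 Supervisory Control

The plant is a deterministic automaton with finite state set $X_G$, finite event set $\Sigma$, partial transition function $\delta_G$ and initial state $x_0$. Let $\Gamma_G(x)$ be the set of events defined at $x$, and let $\epsilon$ be the empty string. All events are observable, and those in $\Sigma_c\subseteq\Sigma$ are controllable.

The supervisor is a deterministic automaton $R=(X_R,\Sigma,\delta_R,q_0)$. After observing $y$, it issues the control pattern $S(y)=\Gamma_R(\delta_R(q_0,y))$, which contains $\Sigma\setminus\Sigma_c$. Under an actuator attack it may receive an event that it has disabled. We let it keep its state in that case.

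### 3.2 Stochastic Supervisory Control

Each plant transition has a probability $P_G(x,e)>0$. These sum to one at each state that has a transition, and $P_G(x,e)=0$ for $e\notin\Gamma_G(x)$. As in Kumar and Garg (2001), under a pattern $\gamma\subseteq\Sigma$ an event $e\in\gamma\cap\Gamma_G(x)$ occurs with probability
$$P(e\mid x,\gamma)=\frac{P_G(x,e)}{\sum_{\sigma\in\gamma}P_G(x,\sigma)}.$$
For all other events, $P(e\mid x,\gamma)=0$. The probabilistic language of the attack-free system is given by
$$L_n(\epsilon)=1,\qquad L_n(ye)=L_n(y)\,P\big(e\mid\delta_G(x_0,y),S(y)\big),$$
where extensions of a string of probability zero have probability zero. A string $y$ is *nominal* if $L_n(y)>0$.

The plant has a critical state $x_{crit}$ that no nominal string reaches. We write $C(x)=\{e:\delta_G(x,e)=x_{crit}\}$ and assume $C(x)\subseteq\Sigma_c$.

## 4 Modeling of Control Systems under Sensor and Actuator Attacks

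### 4.1 The Attacker

The attacker can insert and delete readings of the events in $\Sigma_a\subseteq\Sigma$. It can also enable the events in $\Sigma_{en}\subseteq\Sigma_c$ and disable those in $\Sigma_{dis}\subseteq\Sigma_c$. Such actuator attacks are standard in the logical setting (Carvalho et al., 2018; Meira-Góes et al., 2023).

Let $\Sigma_i=\{ins(e):e\in\Sigma_a\}$ and $\Sigma_d=\{del(e):e\in\Sigma_a\}$. Two projections act on strings over $\Sigma\cup\Sigma_i\cup\Sigma_d$, and both fix $\Sigma$. The plant projection $\Pi^G$ erases $ins(e)$ and maps $del(e)$ to $e$. The supervisor projection $\Pi^S$ erases $del(e)$ and maps $ins(e)$ to $e$.

**Definition 1 (Attack strategy).** A strategy $A$ assigns to each $s\in\Sigma^*$ an edited string $A(s)$ and a pattern $\gamma_A(s)$. With $y_A(s)=\Pi^S(A(s))$, we require:

1. $A(\epsilon)\in\Sigma_i^*$ and $A(se)\in A(s)\{e,del(e)\}\Sigma_i^*$, where $del(e)$ is allowed only for $e\in\Sigma_a$;
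2. each inserted event is enabled by the supervisor at the moment of insertion;
3. $S(y_A(s))\setminus\Sigma_{dis}\subseteq\gamma_A(s)\subseteq S(y_A(s))\cup\Sigma_{en}$.

### 4.2 Controlled System under Attack

Under $A$, plant strings have the probabilities
$$L_A(\epsilon)=1,\qquad L_A(se)=L_A(s)\,P\big(e\mid\delta_G(x_0,s),\gamma_A(s)\big).$$
A strategy is *successful* if some $s$ with $L_A(s)>0$ reaches $x_{crit}$. Let $\Psi$ be the set of successful strategies. For $\Sigma_{en}=\Sigma_{dis}=\emptyset$, these are the complete, consistent and successful strategies of Fahim et al. (2025).

## 5 Probabilistic Intrusion Detection of Sensor and Actuator Attacks

### 5.1 Detection Value and Detection Language

We use the definitions of Fahim et al. (2025), with $\gamma_A$ in place of the attacked supervisor. If $L_A(s)>0$, the *detection value* of $s$ is
$$det_A(s)=\frac{L_A(s)}{L_A(s)+L_n(y_A(s))}.$$
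It equals one exactly when the observation is not nominal.

Call such a string $s$ *dangerous* if $\gamma_A(s)\cap C(\delta_G(x_0,s))\neq\emptyset$. The *detection language* $L^A_{det}$ consists of the dangerous strings that have no dangerous proper prefix.

### 5.2 Probabilistic Detectability

**Definition 2.** For $\lambda\in(1/2,1]$, the system is *$\lambda$-detectable* if
$$dtc:=\inf_{A\in\Psi}\ \inf_{s\in L^A_{det}}det_A(s)\ \ge\ \lambda,$$
where an empty infimum equals one. Without actuator attacks, this is $\lambda$-sa detectability.

**Problem 1.** Given the plant, the supervisor, $\Sigma_a$, $\Sigma_{en}$, $\Sigma_{dis}$ and $\lambda$, decide whether the system is $\lambda$-detectable.

**Problem 2.** Find the largest such $\lambda$, if one exists.

Computing $dtc$ solves both problems. We measure its cost in two models.

In the *real model*, arithmetic operations, comparisons and logarithms of real numbers have unit cost. The earlier bound is stated in this model.

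In the *bit model*, we count bit operations on a random access machine. The input gives nonnegative integers $\nu(x,e)$ with $P_G(x,e)=\nu(x,e)/\nu(x,\Sigma)$ at each state that has a transition, where
$$\nu(x,\gamma):=\sum_{e\in\gamma}\nu(x,e)\le2^B,\qquad B\ge1.$$
Thus every nonzero $P(e\mid x,\gamma)$ equals $\nu(x,e)/\nu(x,\gamma)$. The notation $\tilde O$ hides factors polylogarithmic in $MB$. Logarithms are binary.

## 6 Solution: Verification of $\lambda$-detectability

We first construct a graph whose paths represent the least detectable attacks. We then find its shortest paths exactly, extract $dtc$, and bound the complexity from both sides.

### 6.1 Constructing the Weighted Verifier

The nominal and attacked systems show the supervisor the same observation, so one copy of the supervisor suffices. Moreover, enabling more events lowers the probability of the event that occurs. One pattern per state will therefore represent all actuator choices.

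For $q\in X_R$ and $z\in X_G$, let
$$\gamma^+(q)=\Gamma_R(q)\cup\Sigma_{en},\qquad \gamma^*(q,z)=\gamma^+(q)\setminus C(z).$$
The pair $(q,z)$ is *exposed* if $\gamma^+(q)\cap C(z)\neq\emptyset$. It is *passable* if $\Gamma_R(q)\cap C(z)\subseteq\Sigma_{dis}$. A pair can be both. By condition 3 of Definition 1, an admissible pattern disjoint from $C(z)$ exists exactly when $(q,z)$ is passable. In that case $\gamma^*(q,z)$ is the largest one.

**Definition 3 (Weighted verifier).** The verifier $V$ has states $(q,x,z)\in X_R\times X_G\times X_G$ and a terminal state $v_{end}$. Here $x$ is the plant state suggested by the observation and $z$ is the true one. The initial state is $v_0=(q_0,x_0,x_0)$. For a state $(q,x,z)$ and an event $e$, let $q',x',z'$ be the respective $e$-successors, and put
$$p_n=P(e\mid x,\Gamma_R(q)),\qquad p_a=P(e\mid z,\gamma^*(q,z)).$$
The transitions out of $(q,x,z)$ are as follows.

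| Label | Condition | Target | Multiplier $\rho$ |
|---|---|---|---|
| $e$ | $(q,z)$ passable, $p_a>0$, $p_n>0$ | $(q',x',z')$ | $p_a/p_n$ |
| $del(e)$ | $(q,z)$ passable, $e\in\Sigma_a$, $p_a>0$ | $(q,x,z')$ | $p_a$ |
| $ins(e)$ | $e\in\Sigma_a$, $p_n>0$ | $(q',x',z)$ | $1/p_n$ |
| $\epsilon$ | $(q,z)$ exposed | $v_{end}$ | $1$ |

A *path* follows transitions forward and may repeat states. A *marked path* leads from $v_0$ to $v_{end}$. We delete all states that lie on no marked path. For a path $Z$, let $\rho(Z)$ be the product of its multipliers, and call $w(Z)=\log\rho(Z)$ its weight.

The verifier has $O(M)$ transitions. It can be built with $O(M)$ real operations or $\tilde O(MB)$ bit operations. The next two propositions relate its marked paths to attacks.

**Proposition 1.** *Let $A\in\Psi$ and $s\in L^A_{det}$, and suppose that $y_A(s)$ is nominal. Then $A(s)$ labels a marked path $Z$ with $\rho(Z)\le L_A(s)/L_n(y_A(s))$.*

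*Proof.* Read $A(s)$ from $v_0$. Since $y_A(s)$ is nominal, $p_n>0$ at each inserted or unaltered event, and the product of these factors is $L_n(y_A(s))$.

Consider a plant event $e$, deleted or not, that follows the proper prefix $s'$ of $s$. It is read at the state $(q,x,z)$ reached by $A(s')$. The string $s'$ is not dangerous, so $\gamma_A(s')$ is admissible and disjoint from $C(z)$. Hence $(q,z)$ is passable and $e\in\gamma_A(s')\subseteq\gamma^*(q,z)$. This gives
$$0<p_a\le P(e\mid z,\gamma_A(s')).$$
All the required transitions thus exist, and the product of the factors $p_a$ is at most $L_A(s)$. Since $s$ is dangerous, the last pair is exposed and the path continues to $v_{end}$. ∎

**Proposition 2.** *For each marked path $Z$ there are a finite-memory strategy $A\in\Psi$ and a string $s\in L^A_{det}$ with $\rho(Z)=L_A(s)/L_n(y_A(s))$.*

*Proof.* Write the label of $Z$ as $t_0t_1\cdots t_j$, with $t_0\in\Sigma_i^*$ and each later block in $(\Sigma\cup\Sigma_d)\Sigma_i^*$. Let $s_l=\Pi^G(t_0\cdots t_l)$ and $s=s_j$. Let $(q^l,x^l,z^l)$ be the state reached by $t_0\cdots t_l$. Define
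$$A(s_l)=t_0\cdots t_l,\qquad \gamma_A(s_l)=\gamma^*(q^l,z^l)\ \text{ for } l<j,\qquad \gamma_A(s)=\gamma^+(q^j).$$
Once the plant string is not a prefix of $s$, the attacker forwards events and patterns unchanged.

The pairs $(q^l,z^l)$ with $l<j$ are passable, and each insertion has $p_n>0$. Hence Definition 1 is satisfied. The factors $p_a$ along $Z$ multiply to $L_A(s)>0$, and the factors $p_n$ multiply to $L_n(y_A(s))$. No proper prefix of $s$ is dangerous, by the definition of $\gamma^*$. The string $s$ is dangerous because $(q^j,z^j)$ is exposed. Thus $s\in L^A_{det}$ and $A\in\Psi$. ∎

**Remark 1.** The verifier of Fahim et al. (2025, Definition 6) has no transitions out of exposed states. However, a block of insertions can enter and leave such a state before the plant moves, and this can change the answer.

For instance, let $\Sigma_a=\{u\}$ and $\Sigma_c=\{f\}$. At $x_0$, the events $c,u,f$ each have probability $1/3$ and lead to $x_0,x_1,x_{crit}$, respectively. At $x_1$, the only event is $u$, which leads to $x_2$. At $x_2$, the event $c$ loops with probability $3/4$, and $u$ leads to a deadlock. The supervisor enables $f$ exactly when it has seen $u$ once or three times.

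Stopping at the first exposed state gives the ratio $2$ and the value $2/3$. Yet for $j\geq1$ the edit $ins(u)\,ins(u)\,c^j\,ins(u)$ makes $c^j$ a detection string of ratio $8(2/3)^j$, so $dtc=0$. This is why Definition 3 keeps insertions at exposed states.

### 6.2 Finding the Shortest Path

Assume that $V$ is nonempty, with $N$ states and $m\ge N-1$ transitions. To *solve* $V$ means to find a marked path of least weight, or to report that $V$ has a negative cycle. Cycles are directed and simple. We use two known algorithms, stated for graphs whose vertices are all reachable from the source.

**Fact 1** (Hair et al., 2026, Theorem 1.1). *On a real-weighted directed graph with $m$ edges and no negative cycle, a randomized algorithm computes the distances from a source in $m^{1+o(1)}$ time with high probability.*

**Fact 2** (Haeupler et al., 2025, Theorem 1.1). *On a directed graph with $N$ vertices, $m$ edges and integer weights in $[-W,W]$, a deterministic algorithm finds the distances from a source or a negative cycle in $O(m\log^8N\log(NW))$ time.*

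Fact 2 is a deterministic counterpart of the result of Bernstein et al. (2022). We only apply it with $W=O(N)$, where it costs $\tilde O(m)$ bit operations.

The rest of this subsection uses the bit model. A product of integers can be computed in time quasi-linear in their total length. A logarithm can be approximated in time quasi-linear in the input length and the precision (Brent, 1976).

#### Pruning

A *circuit* is a closed walk that may traverse transitions in either direction. A backward step contributes the negative of the transition's weight. A graph is *$\ell$-balanced* if all its circuits with at most $\ell$ steps have weight zero, and *balanced* if all its circuits do. For a connected graph on $N$ states, being $N$-balanced implies being balanced, because the fundamental circuits of a spanning tree generate all circuits.

Every multiplier is a ratio of two positive integers that are at most $2^{2B}$. Since $\log(1+x)\ge x$ on $[0,1]$, every circuit $Z$ with at most $\ell$ steps satisfies
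$$w(Z)=0\quad\text{or}\quad|w(Z)|\ge2^{-2B\ell}.\tag{1}$$

Weights $w'$ are *equivalent* to $w$ if, for some function $\pi$ on states, $w'(t)=w(t)+\pi(u)-\pi(v)$ for every transition $t:u\to v$. This holds exactly when $w$ and $w'$ agree on all circuits. Equivalent weights have the same negative cycles and the same shortest paths.

A subgraph $H'$ of $H$ is *faithful* to $H$ if:

- it contains all states of $H$, each reachable from $v_0$;
- it has a negative cycle whenever $H$ has one;
- otherwise, it has the same distances from $v_0$ as $H$.

Faithfulness is transitive. If a balanced subgraph is faithful to $V$, then $V$ has no negative cycle, and every marked path of the subgraph is shortest in $V$. Both of our algorithms delete transitions until they find a negative cycle or reach such a subgraph.

**Lemma 1 (Pruning).** *Let $H$ have $N$ states, all reachable from $v_0$, and real weights $w$. Let $w'$ be equivalent to $w$, let $T>0$, and let $\hat w$ be integer weights with*
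$$\hat w-2\le Tw'\le\hat w.\tag{2}$$
*If $\hat w$ has a negative cycle, then so does $w$. Otherwise, let $d$ be the $\hat w$-distance from $v_0$, and define the reduced weight of $t:u\to v$ by $\bar w(t)=\hat w(t)+d(u)-d(v)\ge0$. Let $H'$ keep the transitions with $\bar w(t)\le2N$. Then $H'$ is faithful to $H$, and each circuit $Z$ of $H'$ with at most $\ell$ steps has $|w(Z)|\le2N\ell/T$.*

*Proof.* By equivalence we may assume $w'=w$. The first claim follows from $Tw\le\hat w$.

A shortest path tree for $\hat w$ has reduced weight zero, so all states remain reachable. If a cycle $Z$ has $w(Z)<0$, then
$$\bar w(Z)=\hat w(Z)\le Tw(Z)+2N<2N.$$
If there is no such cycle, let $Z$ be a simple $w$-shortest path from $v_0$ to a state $v$. Then $d(v)\ge Tw(Z)$, so $\bar w(Z)=\hat w(Z)-d(v)\le2N$. In both cases every transition of $Z$ survives, since $\bar w\ge0$. This proves faithfulness.

On a surviving transition, $Tw(t)+d(u)-d(v)$ lies in $[-2,2N]$. Summing with signs along a circuit gives the last claim. ∎

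To obtain (2), it suffices to find an integer within distance one of $Tw'(t)$ and add one. These integers may be long, so we process them one bit at a time.

**Lemma 2.** *Let a graph have at most $m$ transitions, all states reachable from $v_0$, and integer weights $\omega$ with $|\omega|\le2^p$, where $p\ge1$. In $\tilde O(mp)$ bit operations, one can compute the distances from $v_0$ or detect a negative cycle.*

*Proof.* Put $\omega_j=\lceil2^{-j}\omega\rceil$. For $j=p,p-1,\dots,0$, apply Lemma 1 to the current graph with $w=w'=\omega$, $T=2^{-j}$ and $\hat w=\omega_j$.

The first step has weights in $\{-1,0,1\}$. Afterwards, $\omega_j=2\omega_{j+1}-\beta_j$, where $\beta_j(t)\in\{0,1\}$ is the $j$th digit of $-\omega(t)$ in two's complement. On the current graph, $\omega_j$ is therefore equivalent to $2\bar\omega_{j+1}-\beta_j$, whose values lie in $[-1,4N]$. Equivalent weights have the same reduced weights, so Fact 2 performs each step in $\tilde O(m)$ bit operations.

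If no step finds a negative cycle, faithfulness shows that a shortest path tree of the last step is also one for the original graph. Summing $\omega$ along this tree gives the distances. ∎

#### Few distinct probabilities

Let $g_1,\dots,g_k$ be the distinct integers among $1$ and the values $\nu(x,e)$ and $\nu(x,\gamma)$ that occur in the multipliers. Then $k\le2^B$. With $\mathbf g=(\log g_1,\dots,\log g_k)$, each transition has weight
$$w(t)=\langle\chi(t),\mathbf g\rangle,\qquad\chi(t)\in\mathbb Z^k,\quad\|\chi(t)\|_1\le4.$$
We extend $\chi$ to circuits by signed summation. The next algorithm magnifies whatever imbalance remains, so that each pruning removes one dimension from the span of the circuit vectors.

**Proposition 3.** *If $k^2\le m$, then $V$ can be solved deterministically in $\tilde O(mBk^3)$ bit operations.*

*Proof.* Let $H$ be faithful to $V$, initially $H=V$. Let $U(H)\subseteq\mathbb R^k$ be the span of the vectors $\chi(Z)$ over the circuits $Z$ of $H$. Let $\xi=\xi(H)$ be the orthogonal projection of $\mathbf g$ onto $U(H)$. Then $H$ is balanced exactly when $\xi=0$.

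*The size of $\xi$.* Choose a spanning tree of $H$. Let $z_1,z_2,\dots$ be the vectors of its fundamental circuits, and let $\mu$ be the largest absolute weight of these circuits, or zero if there are none. The $z_i$ span $U(H)$ and have Euclidean norm at most $4N$.

The integer matrix $Q=\sum_iz_iz_i^\top$ is positive semidefinite. Its column space is $U(H)$, and its trace is at most $\tau:=16mN^2$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and so is a positive integer. Every nonzero eigenvalue is therefore at least $\tau^{1-k}$. Since $\xi\in U(H)$ and $\langle z_i,\xi\rangle=\langle z_i,\mathbf g\rangle$,
$$\tau^{1-k}\|\xi\|^2\le\xi^\top Q\xi\le m\mu^2.$$
Together with the Cauchy–Schwarz inequality, this gives
$$\frac{\mu}{4N}\le\|\xi\|\le\tau^{k/2}\mu.\tag{3}$$

*One phase.* If $\xi=0$, stop. Otherwise, put $w'(t)=\langle\chi(t),\xi\rangle$. These weights agree with $w$ on all circuits of $H$, so they are equivalent to $w$ on $H$. Choose a power of two $T$ with
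$$2N^2\tau^{k/2}<T\|\xi\|\le16N^2\tau^{k/2},$$
and apply Lemma 1. Either a negative cycle is detected, or we obtain a faithful subgraph $H'$ whose fundamental circuits have absolute weight at most $2N^2/T$. By (3) applied to $H'$,
$$\|\xi(H')\|\le2N^2\tau^{k/2}/T<\|\xi(H)\|.$$
Hence the inclusion $U(H')\subseteq U(H)$ is strict. Repeating with $H'$, we stop after at most $k$ prunings.

*Cost of a phase.* Sums along the tree give the $z_i$, and then $Q$, in $\tilde O(mk^2)$ bit operations. Let $Y$ consist of a maximal independent set of columns of $Q$. The projection matrix is $Y(Y^\top Y)^{-1}Y^\top$. Exact elimination (Bareiss, 1968) computes it in $\tilde O(k^4)$ bit operations, with entries of $\tilde O(k)$ bits.

By (1) and (3), either $\xi=0$ or $\|\xi\|\ge2^{-2BN}/(4N)$. Thus $O(BN+k\log\tau)$ binary digits of $\xi$ suffice to decide whether $\xi=0$, to choose $T$, and to find each coordinate of $T\xi$ within $1/16$. Computing these digits costs $\tilde O(k^2(BN+k))$.

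The rounded coordinates give integers satisfying (2). They have $O(k\log\tau)$ bits, because $|Tw'|\le4T\|\xi\|$. Lemma 2 then performs the pruning in $\tilde O(mk)$ bit operations. As $k^2\le m$, a phase costs $\tilde O(mBk^2)$. ∎

#### Arbitrary rational probabilities

For large $k$ we use a different saving. Once all short circuits have weight zero, all but a few transitions can be given weight exactly zero. Only those few need high precision.

**Proposition 4.** *The verifier $V$ can be solved deterministically in $\tilde O(m^{3/2}B)$ bit operations.*

*Proof.* Let $T_\ell$ be the least power of two greater than $2N\ell\,2^{2B\ell}$. By (1), applying Lemma 1 with $T=T_\ell$ either detects a negative cycle or produces an $\ell$-balanced faithful subgraph.

We first do this for $\ell=\lceil\sqrt m\rceil+2$ and $w'=w$. The integers have $\tilde O(B\ell)$ bits, so Lemma 2 gives a cost of $\tilde O(m^{3/2}B)$.

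Now let $H$ be faithful and $\ell$-balanced, with $3\le\ell<N$. We show how to prune it with $T=T_{2\ell}$ in $\tilde O(m^2B/\ell)$ bit operations. Doubling $\ell$ until $\ell\ge N$ then proves the proposition.

*Clusters.* Ignore directions, and put $r=\lfloor(\ell-1)/2\rfloor$ and $\eta=\log(2m)/r$. We partition the states into clusters, each spanned by a rooted tree of depth at most $r$, so that at most $\eta m$ transitions join different clusters. If $\eta\ge1$, singletons suffice.

Otherwise, grow a breadth-first ball in the graph of unclustered states. Stop when the number of transitions on its boundary is at most $\eta$ times the number inside it. If this failed at all radii $0,\dots,r$, the ball of radius $r+1$ would contain at least $(1+\eta)^r\ge2m$ transitions, which is impossible. Remove the ball as a cluster and repeat. Charging each boundary to the inside of its ball gives the bound $\eta m$. The procedure takes $\tilde O(m)$ time.

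Call a transition *internal* if both ends lie in one cluster, and *crossing* otherwise. There are $K=\tilde O(m/\ell)$ crossing transitions.

*Weights.* Let $\pi(v)$ be the signed weight of the tree walk from the root of its cluster to $v$. For $t:u\to v$, put $w'(t)=\pi(u)+w(t)-\pi(v)$.

If $t$ is internal, then $w'(t)$ is the weight of a circuit with at most $2r+1\le\ell$ steps. It is therefore zero, and we set $\hat w(t)=0$ without computation.

If $t$ is crossing, then $w'(t)$ is the logarithm of a product of at most $\ell$ multipliers and inverse multipliers. We compute this product, and then an integer $\hat w(t)$ satisfying (2), in $\tilde O(B\ell)$ bit operations. The total cost is $\tilde O(KB\ell)=\tilde O(mB)$.

*Distances.* We proceed in rounds, as in the hybrid algorithm of Dinitz and Itzhak (2017). Let $d_i(v)$ be the least $\hat w$-weight of a path from $v_0$ to $v$ with at most $i$ crossing transitions, and let $d_{-1}=\infty$.

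In round $i$, place a seed of value $0$ at $v_0$. For each crossing $t:u\to v$ with $d_{i-1}(u)<\infty$, place a seed of value $d_{i-1}(u)+\hat w(t)$ at $v$. Then $d_i(v)$ is the least value of a seed that reaches $v$ by internal transitions.

Sort the at most $K+1$ seeds. In increasing order, search from each seed along internal transitions, visiting only unlabeled states. Label each visited state with the *rank* of the seed, so that no long number is copied. The labels are correct because, after each search, the labeled set is closed under internal transitions. A round costs $\tilde O(m+(K+1)B\ell)=\tilde O(mB)$.

The function $d_K$ is finite everywhere, and it satisfies $d_K(v)\le d_K(u)+\hat w(t)$ on internal transitions. Test this inequality on the crossing transitions. If $\hat w$ has no negative cycle, shortest paths can be taken simple, so $d_K$ is the distance function and the test succeeds. Conversely, success excludes a negative cycle, by summing the inequalities around it.

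*Deletion.* We compute the reduced weights of crossing transitions directly. An internal transition $u\to v$ survives exactly when $d_K(u)\le d_K(v)+2N$. For each seed, find by binary search the last rank whose value exceeds that seed's value by at most $2N$. Each internal transition is then tested by comparing two ranks. This costs $\tilde O(mB)$.

Altogether the pruning costs $\tilde O((K+1)mB)=\tilde O(m^2B/\ell)$, as required. ∎

### 6.3 Extracting the Intrusion Detection Value

**Theorem 1.** *Consider the system of Section 3 under the attacks of Definition 1, with arbitrary $\Sigma_a$, $\Sigma_{en}$ and $\Sigma_{dis}$.*

1. *If $V$ is empty, then $dtc=1$.*
2. *If $V$ has a negative cycle, then $dtc=0$.*
3. *Otherwise, let $Z$ be a marked path of least weight. Then*
$$dtc=\frac{\rho(Z)}{1+\rho(Z)},$$
*and a finite-memory strategy attains this value.*

*Proof.* Detection strings with a non-nominal observation have value one, so they do not affect the infimum. Any other detection string has value $\theta/(1+\theta)$, where $\theta=L_A(s)/L_n(y_A(s))$. This expression is continuous and increasing in $\theta$.

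By Propositions 1 and 2, such strings exist exactly when $V$ is nonempty, and the infimum of their ratios $\theta$ equals the infimum of $\rho$ over marked paths. Every state of $V$ lies on a marked path. Hence repeating a negative cycle drives this infimum to zero. Without negative cycles, the infimum is attained by a simple path, and Proposition 2 supplies the strategy. ∎

**Example 1.** In Section 2, denote a verifier state by its reported and true distances. With sensor attacks only, the nonterminal states are $(2,2)$, $(1,1)$, $(1,2)$ and $(2,1)$, and only the last is exposed.

The transitions $a:(2,2)\to(1,1)$ and $b:(1,1)\to(2,2)$ have multiplier one, as do all $c$-loops. The deletion $(1,1)\to(1,2)$ has multiplier $1/9$. The insertions $(1,2)\to(2,2)$ and $(1,1)\to(2,1)$ have multiplier $9$. Every marked path has $\rho=9$, so $dtc=0.9$.

With $\Sigma_{en}=\{a\}$, the $c$-loop at $(1,2)$ has multiplier $0.8/(8/9)=0.9$. It is a negative cycle, so $dtc=0$.

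### 6.4 Complexity of $\lambda$-detectability

**Theorem 2.** *In the setting of Theorem 1, let $M=|\Sigma||X_R||X_G|^2$.*

1. *In the real model, a randomized algorithm computes $dtc$ in $M^{1+o(1)}$ operations and is correct with high probability.*
2. *In the bit model, a deterministic algorithm computes $dtc$ exactly, as a fraction, in*
$$\tilde O\big(MB\min\{k^3,\sqrt M\}\big)$$
*bit operations, where $k\le2^B$ is defined in Section 6.2. For bounded $B$, this is $\tilde O(|\Sigma||X_R||X_G|^2)$.*

*One further comparison solves each of Problems 1 and 2.*

*Proof.* Build $V$, and return $1$ if it is empty.

For the first part, run the algorithm of Fact 1, stopping it at its time bound. Accept its output $d$ if $d(v)\le d(u)+w(t)$ for every $t:u\to v$ and some marked path has equality on all its transitions. This check takes linear time. It certifies that there is no negative cycle and that the path is shortest. If $O(\log M)$ independent runs all fail, report a negative cycle. When there is no negative cycle, some run is accepted with high probability.

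For the second part, use Proposition 3 if $k^3\le\sqrt m$, and Proposition 4 otherwise. Recall that $m=O(M)$. Multiplying the multipliers along a simple shortest path costs a further $\tilde O(NB)$ bit operations.

In both cases Theorem 1 gives $dtc$. ∎

For the lower bound we use SETH (Impagliazzo and Paturi, 2001) in its randomized form. It states that, for each $\delta>0$, there is a clause width for which no bounded-error algorithm decides satisfiability of CNF formulas on $n$ variables in time $O(2^{(1-\delta)n})$. The reduction uses a single inserted event to make two copies of the plant and one copy of the supervisor perform three different checks on the same word.

**Theorem 3.** *Assume SETH, and fix $\varepsilon>0$ and a rational $\alpha\ge0$. In the bit model, no bounded-error algorithm distinguishes $dtc=0$ from $dtc=1$ in time*
$$O\big((|X_R||X_G|^2)^{1-\varepsilon}\big).$$
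*This holds for instances with seven events, one compromised sensor event, no actuator attacks, $B=2$ and $|X_R|=|X_G|^{\alpha+o(1)}$. In particular, the bound applies to verifying $\lambda$-sa detectability for every fixed $\lambda\in(1/2,1]$.*

*Proof.* Take a formula of fixed clause width with $n$ variables and $h=\mathrm{poly}(n)$ clauses. Split the variables into three blocks of sizes $n_1=n_2=\lfloor n/(2+\alpha)\rfloor$ and $n_3=n-2n_1$.

*Three automata.* For $i=1,2,3$, a partial deterministic automaton $D_i$ reads words of length $n+h$ over $\{1,2,3\}$. The first $n$ letters encode an assignment, with $1$ meaning true and the other letters meaning false. The automaton records its position and the values of block $i$.

At position $n+j$, it allows the letter $i$ only if a literal of block $i$ satisfies clause $j$. It always allows the other two letters. All readable words of length $n+h$ lead to one accepting state, where no letter is defined.

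The automaton $D_i$ has between $2^{n_i}$ and $2^{n_i}\mathrm{poly}(n)$ states. The three automata accept a common word exactly when the formula is satisfiable.

*The system.* Let $\Sigma=\{1,2,3,u,g,c,f\}$, $\Sigma_c=\{f\}$ and $\Sigma_a=\{u\}$. The plant contains $D_1$, $D_2$ and the transitions
$$x_0\xrightarrow{u}x_1\xrightarrow{g}p_1,\qquad x_0\xrightarrow{g}p_2.$$
Each $p_i$ has a $c$-loop and a $g$-transition to the initial state of $D_i$. The loop has probability $2/3$ at $p_1$ and $1/3$ at $p_2$. The accepting state of $D_2$ has an $f$-transition to $x_{crit}$. At all states other than $p_1$ and $p_2$, the outgoing transitions are equally likely. All denominators are at most three.

The supervisor enables $f$ exactly after the observations $ugc^jg\sigma$ with $j\ge0$ and $\sigma$ accepted by $D_3$. It always enables the other events. It is realized by $D_3$ and a constant number of additional states.

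Only a plant string beginning with $g$ can reach $x_{crit}$. Without an attack, $f$ is never enabled after such a string, so the nominal system is safe.

*The detection value.* Every detection string has the form $s=gc^jg\sigma$, with $\sigma$ accepted by $D_2$. It contains no $u$, so its observation is obtained by inserting copies of $u$. For $f$ to be enabled, the observation must be $us$, and $D_3$ must accept $\sigma$. The string $us$ is nominal exactly when $D_1$ accepts $\sigma$.

If the formula is unsatisfiable, no detection string has a nominal observation, and $dtc=1$. If it is satisfiable, fix a word $\sigma$ accepted by all three automata. Let $A$ insert one $u$ at the start and do nothing else. Then $s_j=gc^jg\sigma$ lies in $L^A_{det}$ for every $j$, and $L_A(s_j)/L_n(us_j)$ is a constant multiple of $2^{-j}$. Hence $dtc=0$.

*Size.* We have $|X_R|=|X_G|^{\alpha+o(1)}$ and $|X_R||X_G|^2\le2^n\mathrm{poly}(n)$. The construction takes time $2^{\kappa n}\mathrm{poly}(n)$, where $\kappa=\max\{1,\alpha\}/(2+\alpha)<1$. An algorithm with the stated running time would thus decide satisfiability in time $O(2^{(1-\delta)n})$, for some $\delta>0$ independent of the clause width. This contradicts SETH. ∎

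## 7 Conclusion

We characterized probabilistic detectability under joint sensor and actuator attacks, for fully observed plants and deterministic attack strategies. For bounded event sets and probabilities of bounded precision, exact verification takes $\tilde O(|X_R||X_G|^2)$ time, and this exponent is optimal under SETH. Theorem 3 already applies to the logical question of whether $dtc=1$. In that regime, and under SETH, computing the exact confidence level therefore has the same exponent as checking whether a stealthy attack exists.

For unrestricted rational probabilities, our bit-model bounds leave the exponent of $M$ between $1$ and $3/2$. We have not addressed unobservable events or the optimal dependence on $|\Sigma|$.
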